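# When Symmetric Marginals Force an Equivariant Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for symmetric data are usually built from equivariant drifts. Lu, Szabados and Yu showed that the marginals $p_t$ stay invariant exactly when the drift's equivariance defect is a $p_t$-preserving vector field. Such fields form an infinite-dimensional space that depends on the unknown solution. We remove this space from the criterion for drifts that are analytic in time and initial laws with enough singularities, such as empirical measures. For a finite group, the marginals stay invariant if and only if the drift is equivariant. For a compact group, they do so if and only if the defect is divergence-free and tangent to the orbits. Invariance from one dataset, along one sequence of times, therefore implies invariance from every invariant law at all times. For finite groups we determine exactly which datasets force equivariance, assuming only measurability of the drift in space. For rotations of $N\ge4$ points in $\mathbb R^3$, the exact threshold is $N-1$ generic samples. Counterexamples show that neither analyticity nor the assumption on singularities can be dropped.

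## 1 INTRODUCTION

A diffusion model connects a data distribution to another distribution through a stochastic differential equation (SDE). Many data distributions are symmetric: tissue images and molecules, for instance, have no preferred orientation. An equivariant drift keeps this symmetry at all times. Since equivariance restricts the design of a model, one would like to know whether it is also necessary.

Lu et al. (2025, Proposition 1) gave a necessary and sufficient condition. The marginals stay invariant if and only if

$$\kappa_1^{-1}f(\kappa_1x,\kappa_2y,t)-f(x,y,t)\in[\mathbf 0]_{p_t}\tag{1}$$

for all group elements $(\kappa_1,\kappa_2)$. Here $f$ is the drift, $y$ is a conditioning variable, and $[\mathbf 0]_{p_t}$ is the space of fields $v$ with $\operatorname{div}(p_tv)=0$. Checking (1) requires the solution $p_t$. The condition also appears to allow a large family of non-equivariant drifts for every dataset.

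We show that this freedom disappears when the drift is analytic in time and the data have enough singularities. Theorem 1 covers conditional processes and all compact groups of linear isometries. Within this class of drifts and data, it strengthens (1) in three ways.

1. It replaces $[\mathbf 0]_{p_t}$ by an explicit space that depends only on the group action. For finite groups this space is $\{0\}$.
2. It requires invariance only along a sequence of times.
3. It transfers invariance from one initial law to all invariant initial laws.

Proposition 1 shows why hypotheses of this kind are needed. Propositions 2 and 3 give exact sample thresholds for images and point clouds.

## 2 RELATED WORK

The sufficiency of equivariance was established for flows by Köhler et al. (2020) and for diffusions by Yim et al. (2023). The closest result to ours is criterion (1), which we use as a step in the proof. Chen et al. (2024) bound the generation error in terms of the deviation from equivariance. Menon et al. (2026) and Xu et al. (2026) use the freedom to alter motion along group orbits. That idea underlies the sufficiency part of our theorem. Our main contribution is necessity from a single initial law.

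A related literature asks when marginals determine a drift. Lavenant et al. (2024) treat gradient drifts. Guan et al. (2024) treat linear SDEs, including discrete initial laws, and identify generalized rotational symmetry as the obstruction. For autonomous nonlinear drifts, Nguyen and Malysheva (2026) give a rank condition on the scores of the solution. Yu and Li (2026) prove that each sufficiently smooth, uniformly elliptic autonomous SDE, including its diffusion matrix, is identified by a comeager set of $C^2$ initial densities. That set depends on the SDE, and genericity gives no information about the nowhere dense class of invariant densities. Our conditions concern the initial law alone. They apply simultaneously to all drifts in a class that includes nonlinear, non-gradient and time-dependent fields.

Our method draws on three earlier ideas. Kannai (1977) studied short-time diffusion through wave propagation. Hargé (2013) continued heat kernels with spatially analytic coefficients to discs $\operatorname{Re}(1/t)>\Lambda$. The oscillatory test functions in Appendix A.3 follow the geometric optics construction of Lax (1957).

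## 3 PRELIMINARY

### 3.1 Diffusion Processes and Admissible Drifts

Lu et al. consider $dX_t=f(X_t,y,t)\,dt+g(t)\,dW_t$, with $X_t\in\mathbb R^d$ and $y\in\mathbb R^m$. The unconditional case is $m=0$. We assume that $g$ is continuous, and positive for $t>0$, and we measure time by $\frac12\int_0^tg^2$. This multiplies the drift by a scalar function of time and does not affect (1). The process becomes

$$dX_t=f(X_t,y,t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim p_0(\cdot\mid y),\qquad 0\le t<T.\tag{2}$$

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. All drifts are Borel and bounded by $C\langle x\rangle$, locally uniformly in $t$, for each $y$. Then (2) has a weak solution, unique in law and given by Girsanov's formula (Karatzas and Shreve, 1991, Propositions 5.3.6 and 5.3.10). In particular, its marginals have densities for $t>0$.

**Definition 1.** A field $f(x,t)$ is *admissible* if it extends to $\mathbb R^d\times\Omega$, for an open set $\Omega\subset\mathbb C$ containing $[0,T)$, so that it is Borel in $x$, holomorphic in $t$, and bounded by $C\langle x\rangle$ locally uniformly in $t$. It is *smooth admissible* if the extension is also $C^\infty$. For conditional drifts, these requirements apply to each $y$ separately.

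Examples include all autonomous drifts of linear growth and their finite linear combinations with analytic time-dependent coefficients. In particular, the variance preserving and variance exploding processes and their bridges are admissible.

For a probability measure $\nu$, let

$$[\mathbf 0]_\nu=\Big\{v:\int v\cdot\nabla\phi\,d\nu=0\text{ for all }\phi\in C_c^\infty(\mathbb R^d)\Big\}.$$

A set $E\subset(0,T)$ is *thick* if it has an accumulation point in $(0,T)$, or contains distinct times $t_j\to0$ with $\sum_jt_j=\infty$.

### 3.2 Invariance and Motion Along Orbits

Let $\mathbf G$ be a closed subgroup of $O(d)\times O(m)$. A conditional law is *$\mathbf G$-invariant* if $p(\cdot\mid\kappa_2y)=(\kappa_1)_\#p(\cdot\mid y)$ for all $y$ and all $\kappa=(\kappa_1,\kappa_2)\in\mathbf G$. Set

$$f^\kappa(x,y,t)=\kappa_1^{-1}f(\kappa_1x,\kappa_2y,t),\qquad G_y=\{\kappa_1:(\kappa_1,\kappa_2)\in\mathbf G,\ \kappa_2y=y\}.$$

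The drift is *equivariant* if $f^\kappa=f$ for all $\kappa$. In the unconditional case we write $G$ for the group and $\mu$ for $p_0$.

Let $G\subset O(d)$ be closed, with Lie algebra $\mathfrak g$. The orbit through $x$ has tangent space $\mathfrak gx$ and normal space $\mathcal N_x=(\mathfrak gx)^\perp$. Note that $x\in\mathcal N_x$. Define

$$\mathcal V_G=\{v\in C^\infty(\mathbb R^d;\mathbb R^d):\ \operatorname{div}v=0,\ \ v(x)\in\mathfrak gx\text{ for all }x\}.$$

If $G$ is finite, then $\mathcal N_x=\mathbb R^d$ and $\mathcal V_G=\{0\}$.

### 3.3 Singularities of the Data

A pair $(a,\xi)$ with $\xi\ne0$ lies outside the *wave front set* $\operatorname{WF}(\mu)$ if, for some $\chi\in C_c^\infty$ with $\chi(a)\ne0$, the Fourier transform of $\chi\mu$ decays faster than every power in an open cone around $\xi$. For a smooth positive density on a submanifold, the wave front set consists of all nonzero normal vectors (Hörmander, 1990, Example 8.2.5). At an isolated atom it contains all directions.

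The singular points whose singular directions point at $x$ are recorded by

$$F_\mu(x)=\{a\in\mathcal N_x\setminus\{x\}:(a,x-a)\in\operatorname{WF}(\mu)\}.$$

**Definition 2.** A $G$-invariant law $\mu$ is *$G$-rich* if, for a dense set of $x$,

- $F_\mu(x)\cup\{x\}$ affinely spans $\mathbb R^d$, when $G$ is finite;
- $F_\mu(x)$ affinely spans $\mathcal N_x$, when $G$ is infinite.

This condition does not involve the drift. Section 5 verifies it for empirical measures and for densities on a cube.

## 4 RIGIDITY OF STRUCTURE PRESERVING PROCESSES

The main result is the following.

**Theorem 1.** *Let $f$ be admissible and let $p_0$ be $\mathbf G$-invariant. Assume one of the following:*

- **(S)** *$f$ is smooth admissible, and $p_0(\cdot\mid y)$ is $G_y$-rich for every $y$;*
- **(M)** *$p_0(\cdot\mid y)$ has $d$ affinely independent atoms for every $y$.*

*Then the following statements are equivalent.*

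- **(a)** *$p_t$ is $\mathbf G$-invariant for all $t$ in some thick set.*
- **(b)** *$p_t$ is $\mathbf G$-invariant for all $t\in[0,T)$.*
- **(c)** *$(f^\kappa-f)(\cdot,y,t)\in\mathcal V_{G_y}$ for all $\kappa$, $y$ and $t$, up to a Lebesgue null set of $x$.*
- **(d)** *From every $\mathbf G$-invariant initial law, the marginals of (2) are $\mathbf G$-invariant at all times.*

*In particular, if every $G_y$ is finite, the process preserves invariance if and only if its drift is equivariant almost everywhere.*

Under (M), the drift may be discontinuous in $x$, and the rest of the initial law is unrestricted apart from invariance. The groups $G_y$ are then automatically finite. Indeed, atoms have finite orbits, so the identity component of $G_y$ fixes a subspace of dimension at least $d-1$ and is trivial.

To see the idea of the proof, take $f=0$ and $\mu=\sum_im_i\delta_{a_i}$. Then $\operatorname{div}(p_tv)=0$ reads

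$$\sum_im_i\,e^{-|x-a_i|^2/4t}\big(v\cdot(x-a_i)-2t\operatorname{div}v\big)=0.$$

For small real $t$, the nearest atom dominates this sum. If instead $1/t$ tends to infinity along a vertical line in $\mathbb C$, the exponentials keep their sizes and oscillate at different frequencies. Each atom then imposes its own constraint $v(x,0)\cdot(x-a_i)=0$. Appendix A makes this argument rigorous for general drifts and singularities.

The same proof gives an identifiability statement with no symmetry assumption.

**Corollary 1.** *Suppose two admissible drifts, started from the same law $\mu$, have equal marginals on a thick set. If $\mu$ has $d$ affinely independent atoms, the drifts agree almost everywhere. The same holds if both are smooth admissible and $\mu$ is rich for the trivial group.*

The next proposition marks the limits of Theorem 1.

**Proposition 1.** *Let $d\ge2$, let $G\subset O(d)$ be closed and nontrivial, and let $\mu$ be invariant.*

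1. *There is a drift that is $C^\infty$ on $\mathbb R^d\times[0,T)$ and analytic in $t$ for $t>0$, for which (b) holds and (c) fails.*
2. *If $\mu$ has a smooth positive density $\varrho$ with $|\nabla\log\varrho|\le C\langle x\rangle$, there is an autonomous smooth admissible drift for which (b) holds and (c) fails.*
3. *For every finite $E\subset(0,T)$, there is a smooth admissible drift whose marginals are invariant on $E$, but for which (b) fails.*

Part 2 explains the Gaussian example of Lu et al., in which a circular field preserves the distribution. A Gaussian has no singularities with which to detect that field.

## 5 DATASETS THAT FORCE RIGIDITY

For finite groups and atomic data, condition (M) is exact.

**Proposition 2.** *Let $G\subset O(d)$ be finite and nontrivial, and let $\mu$ be invariant and purely atomic. The following are equivalent:*

1. *Every admissible drift whose marginals from $\mu$ stay invariant is equivariant almost everywhere.*
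2. *The affine hull of the atoms has dimension at least $d-1$.*

Given samples $x_1,\dots,x_n$, data augmentation produces the law

$$\mu_n=\frac1n\sum_{i=1}^n\int_G\delta_{\kappa x_i}\,d\kappa,$$

where $d\kappa$ is normalized Haar measure. Below, "almost every dataset" refers to Lebesgue measure on $(\mathbb R^d)^n$.

**Corollary 2.** *Let a nontrivial group permute the $d$ coordinates with $r$ orbits. For almost every dataset, $\mu_n$ satisfies the conditions of Proposition 2 if and only if $n\ge r$.*

**Images.** The symmetry group of the square has $528$ orbits on a $64\times64$ grid. For three colour channels, the threshold is therefore exactly $1584$ images in general position.

**Densities.** Atoms are not essential. Suppose an invariant law has density $\varrho\,\mathbf 1_{[-1,1]^d}$, with $\varrho$ smooth and positive, and $G$ is finite. Localize near a vertex and integrate by parts once in each coordinate. The Fourier transform at $\lambda\xi$ then has modulus asymptotic to a positive multiple of $\lambda^{-d}$ whenever all $\xi_j\ne0$. Thus every direction at every vertex is singular, and the law is rich.

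**Continuous groups.** Here $\mu_n$ usually has no atoms, but it is singular in the directions normal to the sampled orbits.

**Proposition 3.**

1. *Let $G\subset O(d)$ be closed and put $k=\min_x\dim\mathcal N_x$. If $n\ge k+1$, then $\mu_n$ is $G$-rich for almost every dataset.*
2. *Let $SO(3)$ act on $\mathbb R^{3\times N}$ by left multiplication, with $N\ge4$. If $n\ge N-1$, then $\mu_n$ is rich for almost every dataset. If $n\le N-2$, then for every dataset there is a smooth, compactly supported, autonomous drift for which (b) holds and (c) fails.*

## 6 DISCUSSION

Criterion (1) permits a non-equivariant drift to preserve the symmetry of one particular dataset. For smooth admissible drifts, this can happen on a rich dataset only through incompressible motion along orbits, which preserves every invariant law. Finite groups have no such motion. For them, equivariance is necessary once the data contain $d$ affinely independent atoms, even if the drift is only measurable in space.

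## A PROOFS OF THE THEORETICAL RESULTS

Appendix A.1 records two standard facts, and A.2 continues the marginals to complex time. Appendices A.3 and A.4 derive constraints from singularities and from atoms. We prove Theorem 1 in A.5 and the remaining statements in A.6 and A.7.

We suppress $y$ until the proof of Theorem 1. Throughout, $q_t=e^{t\Delta}\mu$, and $\langle\cdot,\cdot\rangle$ is the bilinear pairing of distributions with test functions.

### A.1 Drifts With the Same Marginals

The first lemma is the mechanism behind (1).

**Lemma 1.** *Let $f$ and $f'$ have marginals $p_t$ and $p'_t$, with $p_0=p'_0$. Then $p_t=p'_t$ for all $t$ if and only if $(f'-f)(\cdot,t)\in[\mathbf 0]_{p_t}$ for almost every $t$.*

*Proof.* If the marginals agree, subtract their weak Fokker–Planck equations. Conversely, the condition makes $p_t$ a solution of the equation for $f'$.

The superposition principle (Bogachev et al., 2021, Theorem 1.1) applies to a weakly continuous probability solution with locally bounded Borel coefficients $A,f'$ whenever $(\|A\|+|f'\cdot x|)/(1+|x|)^2$ is integrable against $p_t\,dt$. It states that this solution is the marginal flow of a solution of the martingale problem. Here $A=I$ and $f'$ has linear growth, so it applies on compact time intervals. Uniqueness in law gives $p_t=p'_t$. ∎

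**Lemma 2.** *Let $v$ be smooth, with $v(x)\in\mathfrak gx$ for a dense set of $x$. Then $v(x)\in\mathfrak gx$ for all $x$, and $v\cdot\nabla\nu=0$ for every $G$-invariant law $\nu$. In particular, $\mathcal V_G\subset[\mathbf 0]_\nu$.*

*Proof.* By continuity, $v\cdot\nabla\phi=0$ for every smooth invariant $\phi$. Such functions separate orbits, so integral curves of $v$ stay in orbits. This proves tangency everywhere. Taking $\phi$ to be a radial mollification of $\nu$ and passing to the limit gives $v\cdot\nabla\nu=0$. If also $\operatorname{div}v=0$, then $\operatorname{div}(v\nu)=0$. ∎

### A.2 Marginals at Complex Times

Write $\|u\|_{(\alpha)}^2=\int|u|^2e^{-\alpha\langle x\rangle^2}dx$.

**Lemma 3.** *Let $f$ be admissible and let $\mu$ be any probability measure. For some $\Lambda>0$, the map $t\mapsto p_t$ extends holomorphically, with values in $L^2_{\rm loc}$, to the disc*

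$$D=\{t\in\mathbb C:\operatorname{Re}t>\Lambda|t|^2\}.$$

*On $D$ it satisfies $\partial_tp=\Delta p-\operatorname{div}(fp)$ in distributions, and*

$$\|p_t\|_{(4)}^2\le C(\operatorname{Re}t)^{-d/2},\qquad \|p_t-q_t\|_{(4)}^2\le C\frac{|t|^2}{\operatorname{Re}t}(\operatorname{Re}t)^{-d/2}.\tag{3}$$

*Moreover, $t\mapsto p_t\in L^2_{\rm loc}$ is real analytic on $(0,T)$.*

*Proof.* Choose $\rho\in(0,T)$ and $C_0$ so that $f$ is holomorphic and $|f|\le C_0\langle x\rangle$ for $|t|<\rho$. The constants $\Lambda$ and $C$ will depend only on $d,\rho,C_0$.

**Step 1: real times.** Let $Y_s=a+\sqrt2W_s$ and $\theta_s=f(Y_s,s)/\sqrt2$. Let $Z$ be the stochastic exponential of $\int\theta\cdot dW$, and put $Q=\int_0^\tau|\theta_s|^2ds$. For small $\tau$,

$$Q\le C\tau\big(1+|a|^2+\sup_{s\le1}|W_s|^2\big).$$

Cauchy–Schwarz and the supermartingale property of the stochastic exponential of $8\int\theta\cdot dW$ give

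$$\mathbb EZ_s^4\le(\mathbb Ee^{28Q})^{1/2}\le Ce^{C\tau|a|^2}\qquad(s\le\tau).$$

Consequently, for $\tau$ below a threshold independent of $a$,

$$\mathbb E(Z_\tau-1)^2=\int_0^\tau\mathbb E\big[Z_s^2|\theta_s|^2\big]ds\le C\tau e^{|a|^2/2}.$$

Use $|a|^2/2\le|x|^2+|x-a|^2$, the Gaussian density of $Y_\tau$, and $\tau\le1/4$ to obtain

$$\big|\mathbb E[(Z_\tau-1)\phi(Y_\tau)]\big|^2\le C\tau^{1-d/2}\int|\phi|^2e^{|x|^2}dx.$$

Integrate against $\mu(da)$. Girsanov's formula, duality, and $\|q_\tau\|_{L^2}^2\le C\tau^{-d/2}$ yield

$$\|p_\tau-q_\tau\|_{(1)}^2\le C\tau^{1-d/2},\qquad\|p_\tau\|_{(1)}^2\le C\tau^{-d/2}.\tag{4}$$

If $f$ is bounded, the same argument without weights gives $p_\tau\in L^2$.

**Step 2: continuation for bounded $f$.** Fix a small $\tau>0$. For $t=\tau+z$ with $\operatorname{Re}z>0$ and $|t|<\rho$, define

$$u^0(t)=e^{z\Delta}p_\tau,\qquad u^{j+1}(t)=-\int_\tau^t\operatorname{div}e^{(t-r)\Delta}\big(f(\cdot,r)u^j(r)\big)\,dr,$$

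where the integral follows the line segment. Since $\|\nabla e^{z\Delta}\|_{L^2\to L^2}\le(\operatorname{Re}z)^{-1/2}$, induction gives

$$\|u^j(t)\|_{L^2}\le\frac{\|p_\tau\|_{L^2}}{\Gamma(1+j/2)}\left(\frac{\sqrt\pi\,\|f\|_\infty|z|}{\sqrt{\operatorname{Re}z}}\right)^j.$$

Thus $\sum_ju^j$ is holomorphic with values in $L^2$. For real $t$ it equals $p_t$: iterate Duhamel's formula, whose remainder tends to zero by the corresponding $L^1$ estimate.

The extensions for different $\tau$ agree by the identity theorem. Hence $p_t$ extends to $\{\operatorname{Re}t>0,\ |t|<\rho\}$, and the Fokker–Planck equation continues with it. That equation gives $\Delta p_t\in H^{-1}$, so $p_t\in H^1$.

**Step 3: bounds independent of $\|f\|_\infty$.** Take $\Lambda$ large and $t\in D$. Put

$$\tau=\tfrac12\operatorname{Re}t,\qquad z=t-\tau,\qquad\varepsilon=|z|^2/\operatorname{Re}z.$$

Then $\tau\le|z|\le\varepsilon\le2|t|^2/\operatorname{Re}t<2/\Lambda$.

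Suppose that $u(\sigma)\in H^1$ is continuously differentiable in $L^2$ and solves $\partial_\sigma u=z(\Delta u-\operatorname{div}\Phi)$ on $[0,1]$, with $\Phi\in L^2$. Let $\omega=e^{-(\alpha+\sigma)\langle x\rangle^2}$ with $\alpha\in\{1,3\}$. Since $|\nabla\omega|\le8\langle x\rangle\omega$, integration by parts and Young's inequality give

$$\begin{aligned}\frac d{d\sigma}\int|u|^2\omega\le{}&-\int\langle x\rangle^2|u|^2\omega-2\operatorname{Re}z\int|\nabla u|^2\omega\\&+C|z|\int\big(\langle x\rangle|u||\nabla u|+|\Phi||\nabla u|+\langle x\rangle|\Phi||u|\big)\omega\\\le{}&(-1+C\varepsilon)\int\langle x\rangle^2|u|^2\omega+C\varepsilon\int|\Phi|^2\omega.\end{aligned}$$

First take $u=p_{\tau+\sigma z}$, $\Phi=fp$ and $\alpha=1$. The right side is nonpositive for large $\Lambda$. By (4),

$$\|p_{\tau+\sigma z}\|_{(2)}^2\le C\tau^{-d/2}\qquad(0\le\sigma\le1).$$

Next take $u=(p-q)_{\tau+\sigma z}$, $\Phi=fp$ and $\alpha=3$. The preceding bound gives $\int|\Phi|^2\omega\le C\tau^{-d/2}$. Hence $\|p_t-q_t\|_{(4)}^2\le C(\tau+\varepsilon)\tau^{-d/2}$. This proves (3) for bounded $f$.

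**Step 4: general $f$.** Apply Steps 2 and 3 to $f\mathbf 1_{|x|\le n}$. The bounds (3) are uniform in $n$. At real times the marginals converge to $p_t$ in total variation, because the path laws agree until exit from the ball. Vitali's theorem, applied to pairings with test functions, gives a weak limit on $D$ in the Hilbert space with norm $\|\cdot\|_{(4)}$. The limit is weakly holomorphic, hence holomorphic. It satisfies (3) and the equation.

Finally, restart the process at a time $t_0$. The constant $\Lambda$ does not depend on the initial law and is uniform for $t_0$ in compact subsets of $[0,T)$. The translated discs therefore cover $(0,T)$. ∎

### A.3 Constraints From Singularities

**Lemma 4.** *Let $f$ be smooth admissible. Let a vector field $w$ and a function $c$ be smooth on $\mathbb R^d\times\{|t|<\rho'\}$ and holomorphic in $t$, for some $\rho'>0$. Suppose that*

$$t\,w\cdot\nabla p_t+c\,p_t=0\tag{5}$$

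*in distributions for small $t>0$. If $(a,x_0-a)\in\operatorname{WF}(\mu)$, then*

$$c(x_0,0)=\tfrac12\,w(x_0,0)\cdot(x_0-a).\tag{6}$$

*Proof.* After increasing $\Lambda$, identity (5) holds on $D$ by analytic continuation. Write $x_0=a+2s\xi_0$ with $s>0$ and $|\xi_0|=1$. We assume that (6) fails and prove $(a,\xi_0)\notin\operatorname{WF}(\mu)$.

Choose a compact neighbourhood $U$ of $x_0$, and a compact neighbourhood $\Xi$ of $\xi_0$ in the unit sphere, such that

$$\ell(x,\xi):=c(x,0)-s\,w(x,0)\cdot\xi\ne0\quad\text{on }U\times\Xi.$$

Shrink $\Xi$ and choose $\chi\in C_c^\infty$ with $\chi(a)=1$ and $\operatorname{supp}\chi+2s\Xi\subset\operatorname{int}U$. All estimates below are uniform in $\xi\in\Xi$.

Fix integers $M\ge3$ and $L\ge1$, and put $K=\Lambda s^2+1$. For small $h>0$ and $\sigma\in[0,1]$, set

$$z=Kh^2+ish,\qquad t_\sigma=h^M+\sigma z,\qquad e_\sigma(x)=\exp\big(-i\xi\cdot x/h+\sigma z/h^2\big).$$

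Both endpoints of the path $t_\sigma$ lie in the disc $D$, so the whole path does. Along it, $|e_\sigma|\le e^K$, and (3) gives $p_{t_\sigma}=O(h^{-Md/4})$ in $L^2_{\rm loc}$.

**Step 1: transport the test function.** Since $-iz/h=s-iKh$, direct differentiation gives

$$\big(\partial_\sigma+z\Delta+zf(x,t_\sigma)\cdot\nabla\big)(e_\sigma A)=e_\sigma(\mathcal TA+hR_hA),$$

where

$$\begin{aligned}\mathcal T&=\partial_\sigma+2s\,\xi\cdot\nabla+s\,f(x,0)\cdot\xi,\\R_h&=(Kh+is)(\Delta+f\cdot\nabla)-iK(2\xi\cdot\nabla+f\cdot\xi)+\frac sh\big(f-f(x,0)\big)\cdot\xi.\end{aligned}$$

In the last line, $f$ without arguments means $f(x,t_\sigma)$. The coefficients of $R_h$ and all their spatial derivatives are locally bounded, uniformly in $h$ and $\sigma$.

Solve along characteristics

$$\mathcal TA_0=0,\quad A_0(\cdot,0)=\chi;\qquad\mathcal TA_j=-R_hA_{j-1},\quad A_j(\cdot,0)=0\quad(1\le j\le L).$$

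Each $A_j(\cdot,\sigma)$ is supported in $\operatorname{supp}\chi+2s\sigma\xi$, and each of its spatial derivatives is bounded uniformly in $h$. The sum $A=\sum_{j=0}^Lh^jA_j$ satisfies $(\mathcal T+hR_h)A=h^{L+1}R_hA_L$. Differentiating $\langle p_{t_\sigma},e_\sigma A\rangle$ and using the Fokker–Planck equation gives

$$\langle p_{h^M},e_0\chi\rangle=\langle p_{t_1},e_1A(\cdot,1)\rangle+O(h^{L+1-Md/4}).\tag{7}$$

**Step 2: use the constraint.** Define

$$\ell_h=c(x,t_1)+(it_1/h)\,w(x,t_1)\cdot\xi.$$

As $h\to0$, this converges to $\ell$ on $U$ with all spatial derivatives. For smooth $B$ supported in $\operatorname{int}U$, test (5) against $e_1B/\ell_h$. The result is

$$\langle p_{t_1},e_1B\rangle=t_1\big\langle p_{t_1},e_1\operatorname{div}(wB/\ell_h)\big\rangle.$$

Apply this identity $L+1$ times, starting from $B=A(\cdot,1)$. Since $t_1=O(h)$, the right side of (7) is $O(h^{L+1-Md/4})$.

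**Step 3: return to time zero.** Itô's formula gives $\langle p_{h^M}-\mu,e_0\chi\rangle=O(h^{M-2})$. Taking $L$ large in terms of $M$, we obtain

$$\widehat{\chi\mu}(\xi/h)=O(h^{M-2})\qquad(\xi\in\Xi).$$

Here $M$ is arbitrary, while $\chi$ and $\Xi$ are fixed. Hence $(a,\xi_0)\notin\operatorname{WF}(\mu)$. ∎

### A.4 Constraints From Atoms

For atoms, a weak limit replaces the expansion above and requires no derivatives of the drift.

**Lemma 5.** *Let $f$ be admissible, and let $v$ be admissible on some initial time interval. Suppose $v(\cdot,t)\in[\mathbf 0]_{p_t}$ for small $t>0$. For every atom $a$ of $\mu$,*

$$v(x,0)\cdot(x-a)=0\quad\text{for almost every }x.$$

*Proof.* Translate so that $a=0$, and put $m_0=\mu(\{0\})>0$. Increase $\Lambda$ so that $\operatorname{div}(vp_t)=0$ holds on $D$. Let $K=\Lambda+1$. For $0<\sigma<1$ and small $h$, the time $t=Kh^2+i\sigma h$ lies in $D$. Define

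$$u_h(x,\sigma)=(4\pi t)^{d/2}e^{|x|^2/4t}p_t(x),\qquad U_h(\eta,\sigma)=u_h(\sigma\eta,\sigma).$$

Define $U_h^0$ in the same way, using $q_t$ in place of $p_t$.

We have $\operatorname{Re}(1/t)\le K/\sigma^2$ and $|t|^2/\operatorname{Re}t=(\sigma^2+K^2h^2)/K$. For $h\le\sigma$ and every ball $B_R$ centred at zero, (3) therefore gives

$$\|U_h(\cdot,\sigma)\|_{L^2(B_R)}\le C_R,\qquad\|(U_h-U_h^0)(\cdot,\sigma)\|_{L^2(B_R)}\le C_R\,\sigma.\tag{8}$$

The free term is explicit:

$$U_h^0(\eta,\sigma)=\int\exp\Big(\frac{2\sigma\eta\cdot a'-|a'|^2}{4t}\Big)\mu(da').$$

Its integrand has modulus at most $e^{K|\eta|^2/4}$. For fixed $\sigma$, the real part of $1/t$ converges as $h\to0$, while its imaginary part diverges. For each $a'\ne0$, the integrand thus tends weakly to zero in $\eta$ by the Riemann–Lebesgue lemma. Dominated convergence gives $U_h^0\rightharpoonup m_0$.

Along a subsequence, $u_h\rightharpoonup u$ in $L^2_{\rm loc}(\mathbb R^d\times(0,1))$. Put $U(\eta,\sigma)=u(\sigma\eta,\sigma)$. By (8) and weak lower semicontinuity,

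$$\|U(\cdot,\sigma)-m_0\|_{L^2(B_R)}\le C_R\,\sigma\quad\text{for almost every }\sigma.\tag{9}$$

In terms of $u_h$, the Fokker–Planck equation and the constraint read

$$\partial_\sigma u_h+\frac{ih}t\Big(x\cdot\nabla u_h-\tfrac12(f\cdot x)u_h\Big)=ih\big(\Delta u_h-\operatorname{div}(fu_h)\big),$$

$$(v\cdot x)u_h=2t\operatorname{div}(vu_h).$$

Cauchy's estimate shows that $f(x,t)\to f(x,0)$ and $v(x,t)\to v(x,0)$ locally uniformly. Also $ih/t\to1/\sigma$. Passing to the limit in distributions gives

$$\partial_\sigma U=\tfrac12\big(f(\sigma\eta,0)\cdot\eta\big)U,\qquad(v(x,0)\cdot x)\,u=0.$$

For almost every $\eta$, the first equation is a linear ODE in $\sigma$ with a bounded coefficient. Together with (9), it yields

$$U(\eta,\sigma)=m_0\exp\Big(\tfrac12\int_0^\sigma f(r\eta,0)\cdot\eta\,dr\Big)>0$$

almost everywhere. The second equation now proves the claim. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

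**Lemma 6.** *Let $f$ and $v$ be admissible. Suppose all marginals $p_t$ of $f$ are $G$-invariant, and $v(\cdot,t)\in[\mathbf 0]_{p_t}$ for almost every $t$.*

1. *If $f$ and $v$ are smooth admissible and $\mu$ is $G$-rich, then $v(\cdot,t)\in\mathcal V_G$ for all $t$.*
2. *If $\mu$ has $d$ affinely independent atoms, then $v(x,\cdot)\equiv0$ on $[0,T)$ for almost every $x$.*

*Proof.* By Lemma 3, the constraint holds for every $t\in(0,T)$. Expand $v=\sum_{j\ge0}t^jv_j$ near $t=0$.

It suffices to prove each conclusion for $v_0$, using only small times. Indeed, we then have $v_0\in[\mathbf 0]_{p_t}$, by Lemma 2 in case 1 and by absolute continuity in case 2. So $(v-v_0)/t$ satisfies the same hypotheses, and induction treats every $v_j$. The conclusions are linear conditions at each $x$, and they extend to all $t$ by analyticity.

In case 2, let $a_1,\dots,a_d$ be the atoms. Outside their affine hull, the vectors $x-a_i$ form a basis. Lemma 5 gives $v_0=0$ almost everywhere.

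In case 1, apply Lemma 4 with $w=v$ and $c=t\operatorname{div}v$. We obtain

$$v_0(x)\cdot(x-a)=0\qquad(a\in F_\mu(x)).$$

By richness, $v_0(x)\perp\mathcal N_x$ on a dense set. If $G$ is finite, this gives $v_0=0$.

If $G$ is infinite, Lemma 2 shows that $v_0$ is tangent everywhere and that $v_0\cdot\nabla p_t=0$. Hence (5) also holds with $w=(v-v_0)/t$ and $c=\operatorname{div}v$. A second application of Lemma 4 gives

$$\operatorname{div}v_0(x)=\tfrac12\,v_1(x)\cdot(x-a)\qquad(a\in F_\mu(x)).$$

This identity is affine in $a$. Wherever $F_\mu(x)$ affinely spans $\mathcal N_x$, it therefore holds for all $a\in\mathcal N_x$. Taking $a=x$ gives $\operatorname{div}v_0(x)=0$. By density and continuity, $v_0\in\mathcal V_G$. ∎

**Lemma 7.** *If the marginals of two admissible drifts agree on a thick set, they agree at all times.*

*Proof.* For $\phi\in C_c^\infty$, the function $H(t)=\langle p_t-p'_t,\phi\rangle$ is analytic on $(0,T)$ and continuous at zero. It vanishes identically if its zeros accumulate in $(0,T)$.

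In the other case, (3) shows that $\lambda^{-d/2}H(1/\lambda)$ is bounded and holomorphic on a half-plane $\operatorname{Re}\lambda>\Lambda$. Its real zeros $\lambda_j=1/t_j$ tend to infinity and satisfy $\sum_j1/\lambda_j=\infty$. They violate the Blaschke condition, so the function vanishes. Analyticity gives $H=0$ on $(0,T)$. ∎

**Proof of Theorem 1.** Fix $y$ and $\kappa$. Run (2) with condition $\kappa_2y$ and apply $\kappa_1^{-1}$ to the solution. The resulting process has drift $f^\kappa(\cdot,y,\cdot)$, initial law $p_0(\cdot\mid y)$, and marginals

$$p_t^\kappa=(\kappa_1^{-1})_\#p_t(\cdot\mid\kappa_2y).$$

Invariance at time $t$ means that $p_t^\kappa=p_t(\cdot\mid y)$ for all $y$ and $\kappa$.

(a) ⇒ (b). Apply Lemma 7 to these two processes.

(b) ⇒ (c). The laws $p_t(\cdot\mid y)$ are $G_y$-invariant. By Lemma 1, $f^\kappa-f\in[\mathbf 0]_{p_t(\cdot\mid y)}$ for almost every $t$. Apply Lemma 6.

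(c) ⇒ (d). Start from any invariant conditional law and fix $y$. Let $\bar f$ be the Haar average of $f^\kappa(\cdot,y,\cdot)$ over those $\kappa\in\mathbf G$ with $\kappa_2y=y$. This drift is $G_y$-equivariant, so its marginals $\bar p_t$ are $G_y$-invariant by uniqueness in law.

By (c), Lemma 2 and absolute continuity, $f^\kappa-f\in[\mathbf 0]_{\bar p_t}$ for every $\kappa\in\mathbf G$ and $t>0$. Averaging gives $\bar f-f\in[\mathbf 0]_{\bar p_t}$, so Lemma 1 yields $p_t(\cdot\mid y)=\bar p_t$. A second use of Lemma 1 yields $p_t^\kappa=p_t(\cdot\mid y)$ for every $\kappa$.

(d) ⇒ (a) is immediate. ∎

**Proof of Corollary 1.** Apply Lemma 7, then Lemma 1, and then Lemma 6 with the trivial group. ∎

### A.6 Counterexamples

**Proof of Proposition 1.** Choose $x_0$ and $\kappa\in G$ with $\kappa x_0\ne x_0$. Since $d\ge2$, there is a divergence-free field $w\in C_c^\infty$ with $w(x_0)=x_0$ and $w(\kappa x_0)=0$. One can take $w=J\nabla\psi$ for a suitable skew matrix $J$ and bump function $\psi$. The vector $x_0$ is nonzero and normal to its orbit.

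1. Take $f=e^{-1/t^2}w/q_t$. On $\operatorname{supp}w$ and for small $t$, we have $q_t\ge e^{-C/t}$, and each derivative of $q_t$ is bounded by a power of $1/t$. So $f$ extends smoothly by zero to $t=0$. Since $\operatorname{div}(fq_t)=0$, its marginals are the invariant laws $q_t$, by Lemma 1. For $t>0$, the defect $(f^\kappa-f)(x_0,t)$ is a nonzero multiple of $x_0$, so (c) fails.

2. Take $f=\nabla\log\varrho+w/\varrho$. The density $\varrho$ solves the stationary Fokker–Planck equation, so $p_t=\mu$ by the uniqueness used in Lemma 1. The score of $\varrho$ is equivariant, so the defect at $x_0$ is $-x_0/\varrho(x_0)$.

3. Let $\theta(t)=t\prod_{s\in E}(t-s)$ and $f=\theta'(t)x_0$. Then $p_t$ is $q_t$ translated by $\theta(t)x_0$, whereas $\kappa_\#p_t$ is $q_t$ translated by $\theta(t)\kappa x_0$. Thus $p_t$ is invariant exactly when $\theta(t)=0$. ∎

### A.7 Sample Thresholds

**Proof of Proposition 2.** Theorem 1 under (M) shows that 2 implies 1.

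Suppose the affine hull $V$ of the atoms has codimension at least two. Choose $a\in V$ and a nonzero skew matrix $J$ that vanishes on $V-a$. Differentiating the Gaussian mixture gives

$$J\nabla q_t=-\frac{J(x-a)}{2t}\,q_t.$$

For $\psi\in C_c^\infty$, define the smooth admissible drift

$$f(x,t)=J\big(t\nabla\psi(x)-\tfrac12\psi(x)(x-a)\big).$$

Then $fq_t=tJ\nabla(\psi q_t)$ is divergence-free. By Lemma 1, the marginals of $f$ are the invariant laws $q_t$.

Fix $\kappa\ne I$ in $G$, and choose $x_0$ with $J(x_0-a)\ne0$ and $\kappa x_0\ne x_0$. Take $\psi=1$ near $x_0$ and $\psi=0$ near $\kappa x_0$. Then $f^\kappa\ne f$ on a neighbourhood of $x_0$, so 1 fails. ∎

**Proof of Corollary 2.** The fixed subspace of $G$ has dimension $r$, and each orbit projects orthogonally to a single point of it. The affine hull of the atoms therefore has dimension at most $(d-r)+(n-1)$. If $n<r$, this is at most $d-2$.

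If $n\ge r$, choose $x_1,\dots,x_r$ to be standard basis vectors, one from each coordinate orbit. Their translates include all $d$ standard basis vectors, which are affinely independent. Affine independence of the corresponding translates is the nonvanishing of a polynomial in the dataset. It holds in this example, hence almost everywhere. ∎

**Proof of Proposition 3.** For $A\in\mathfrak g$, skew symmetry gives $(x-a)\cdot Aa=-a\cdot Ax$. So if $a\in Gx_i\cap\mathcal N_x$, then $x-a$ is normal to $Gx_i$ at $a$. Distinct orbits are disjoint compact submanifolds, and $\mu_n$ has a smooth positive density on each sampled orbit. By Section 3.3,

$$(Gx_i\cap\mathcal N_x)\setminus\{x\}\subset F_{\mu_n}(x).\tag{10}$$

**Part 1.** The equality $\dim\mathcal N_x=k$ holds outside a proper algebraic set. Fix $x$ for which it holds. Every orbit meets $\mathcal N_x$, for example at a point maximizing $a\mapsto a\cdot x$ on that orbit.

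If $V$ is a proper affine subspace of $\mathcal N_x$, the action map $G\times V\to\mathbb R^d$ has rank at most $(d-k)+(k-1)<d$. By Sard's theorem, $GV$ is a null set. So is $Gx$.

Now choose the samples successively. Almost every next sample supplies a point $a_i\in(Gx_i\cap\mathcal N_x)\setminus\{x\}$ outside the affine hull of the previous points, until $k+1$ points have been chosen. At each stage the successful tuples $(x,x_1,\dots,x_i)$ form a $\sigma$-compact set, since they are the projection of a locally closed set. Fubini's theorem and (10) show that, for almost every dataset, $F_{\mu_n}(x)$ affinely spans $\mathcal N_x$ for almost every $x$.

**Part 2, sufficiency.** For $x\in\mathbb R^{3\times N}$ of rank three,

$$\mathcal N_x=\{a:ax^\top\text{ is symmetric}\},\qquad\dim\mathcal N_x=3N-3.$$

Let $b$ be a sample, and let $Q=xb^\top=U\Sigma V^\top$ be a singular value decomposition. For almost every $(x,b)$, the singular values are distinct and positive.

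There are four diagonal sign matrices $P$ with $UPV^\top\in SO(3)$. The four points $UPV^\top b$ lie in $Gb\cap\mathcal N_x$, because $UPV^\top bx^\top=UP\Sigma U^\top$ is symmetric. These sign matrices affinely span all diagonal matrices. The affine hull of the four points is therefore the linear space

$$S(b)=\{UPV^\top b:P\text{ diagonal}\}=\operatorname{span}\{(QQ^\top)^jQb:j=0,1,2\}.$$

By (10) and Fubini's theorem, it suffices to show that $S(x_1)+\dots+S(x_{N-1})$ has dimension $3N-3$ for almost every $(x,x_1,\dots,x_{N-1})$. The displayed spanning vectors are polynomial in these variables, so one example is enough.

Take $x=[I_3\ \ 0]$. Given an orthogonal basis $u_1,u_2,u_3$ of $\mathbb R^3$ and vectors $c_1,c_2,c_3\in\mathbb R^{N-3}$, put

$$b=\sum_{j=1}^3s_j\,[\,u_ju_j^\top\ \ u_jc_j^\top\,],$$

where the numbers $s_j|u_j|^2$ are distinct and positive. Then $S(b)$ is spanned by the three matrices $[\,u_ju_j^\top\ \ u_jc_j^\top\,]$. For $N=4$, make the following three choices.

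| $u_1,u_2,u_3$ | $c_1,c_2,c_3$ |
|---|---|
| $(1,0,0),\ (0,1,0),\ (0,0,1)$ | $0,0,0$ |
| $(1,2,2),\ (2,1,-2),\ (2,-2,1)$ | $1,0,0$ |
| $(1,1,0),\ (1,-1,0),\ (0,0,1)$ | $1,1,1$ |

The first choice spans the matrices $[P\ \ 0]$ with $P$ diagonal. Modulo these, record the entries $(2,3),(1,3),(1,2)$, followed by the last column. The other six matrices become

$$(4,2,2;1,2,2),\quad(-2,-4,2;0,0,0),\quad(-2,2,-4;0,0,0),$$

$$(0,0,1;1,1,0),\quad(0,0,-1;1,-1,0),\quad(0,0,0;0,0,1).$$

The sum of the first three, the sum of the next two, and the last vector span $\{0\}\times\mathbb R^3$. The first blocks of the second, third and fourth vectors have determinant $-12$. Thus all nine matrices are independent.

To pass from $N$ to $N+1$, append a zero coordinate to every existing $c_j$. Add one sample with $u_j$ the standard basis and every $c_j$ equal to the new coordinate vector. Its three matrices are independent in the new column, so the dimension increases by three.

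**Part 2, necessity.** Let $n\le N-2$ and $Q_i=xx_i^\top$. The heat flow of $\mu_n$ is

$$q_t(x)=\frac{(4\pi t)^{-3N/2}}n\sum_{i=1}^ne^{-(|x|^2+|x_i|^2)/4t}\int_{SO(3)}e^{\operatorname{tr}(R^\top Q_i)/2t}\,dR.$$

Each integral is unchanged when $Q_i$ is multiplied on either side by a rotation. By the signed singular value decomposition, it depends on $Q_i$ only through

$$\operatorname{tr}(Q_iQ_i^\top),\qquad\operatorname{tr}\big((Q_iQ_i^\top)^2\big),\qquad\det Q_i.$$

Together with $|x|^2$, these quantities define a polynomial map $\Pi:\mathbb R^{3N}\to\mathbb R^{3n+1}$. Every $q_t$ is constant on its fibres.

Choose $x_0\ne0$ where $\Pi$ has maximal rank. Nearby fibres have dimension at least $3N-3n-1\ge5$, whereas orbits have dimension at most three. By the constant rank theorem, there are local coordinates $\zeta$ in which $\Pi$ is independent of $\zeta_1,\zeta_2$, and $\partial_{\zeta_1}$ is not tangent to the orbit at $x_0$. Let $j(\zeta)$ be the density of Lebesgue measure in these coordinates, and set

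$$f=j^{-1}\big((\partial_{\zeta_2}\psi)\,\partial_{\zeta_1}-(\partial_{\zeta_1}\psi)\,\partial_{\zeta_2}\big).$$

Here $\psi$ is smooth and compactly supported in the chart, with $\partial_{\zeta_2}\psi(x_0)=1$ and $\partial_{\zeta_1}\psi(x_0)=0$. We take its support small enough to miss $\kappa x_0$ for some $\kappa\in SO(3)$.

Then $\operatorname{div}f=0$ and $f\cdot\nabla q_t=0$, so (b) holds by Lemma 1. However, $(f^\kappa-f)(x_0)=-f(x_0)$ is not tangent to the orbit. Hence (c) fails. ∎

## B LIMITATIONS

Theorem 1 assumes more than criterion (1): the noise is nonzero at positive times, the drift is analytic in the noise clock up to time zero, and the initial law has singularities. It does not apply to a reverse sampler started from a Gaussian. Nor does it cover networks whose dependence on time is nonanalytic. The results concern exact invariance and give no stability estimate for approximate symmetry. For infinite groups, the bound $n\ge k+1$ is only sufficient; we determine the exact threshold only for rotations of point clouds in $\mathbb R^3$.
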